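# THE EULER CONDITION AND THE MAXIMUM PRINCIPLE WITH A COMMON ADJOINT ARC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially convexified Euler condition and the adjoint inclusion of Clarke's maximum principle are both necessary for optimality in nonsmooth variational problems, and neither implies the other. It is shown that one adjoint arc satisfies both, together with the Weierstrass condition, provided the transversality condition is convexified. This is proved for Bolza problems with a finite integrand that is Lipschitz continuous in the state, under the usual summable bounds. It is also proved, with no normality assumption, for bounded Lipschitz differential inclusions whose endpoint constraint is given by a Lipschitz map into a convex set. More generally, the Euler conditions of a finite chain of successive restrictions of such a problem have a common solution. An example in dimension seven shows that the limiting transversality condition cannot be retained.

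## 1 Introduction

By an *arc* we mean an element of $W^1_1$, the space of absolutely continuous functions from $[0,1]$ to $R^n$. We write $[x]=(x(0),x(1))$ for the pair of its endpoints. Suppose that $x_*$ is a local minimizer of the Bolza functional

$$J(x)=l([x])+\int_0^1L(t,x(t),\dot x(t))\,dt. \tag{1}$$

For smooth data there is one adjoint equation. For nonsmooth data there are several adjoint inclusions, and each comes with its own theorem asserting that *some* arc satisfies it. This paper asks whether the arcs can be taken to be the same.

Let $\partial$ denote the limiting subdifferential, formed from limits of Fréchet subgradients at nearby points with nearby function values. Let $N$ denote the corresponding normal cone, and $\bar\partial$ Clarke's generalized gradient or Jacobian of a Lipschitz map [5, 17]. A subscript indicates that the other arguments are frozen. Ioffe and Rockafellar [11] studied (1) under the following assumptions.

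**(A₁)** $l$ is lower semicontinuous (l.s.c.), never $-\infty$, and finite at $[x_*]$.

**(A₂)** $L$ is finite and l.s.c. in $(x,y)$, and $t\mapsto\operatorname{epi}L(t,\cdot,\cdot)$ is measurable.

**(A₃)** For each $N>0$ there are $\delta>0$ and summable $k,c$ such that, on the set where $|x-x_*(t)|\le\delta$ and $|y-\dot x_*(t)|\le N$, the function $L(t,x,y)$ is $k(t)$-Lipschitz in $x$ and $|L(t,x,y)|\le c(t)$.

They proved that a local minimizer in the norm of $W^1_1$ admits an arc $p$ satisfying the Euler, Weierstrass and transversality conditions

$$\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in\partial L(t,x_*(t),\dot x_*(t))\}\quad\text{a.e.}, \tag{2}$$

$$L(t,x_*(t),y)\ge L(t,x_*(t),\dot x_*(t))+\langle p(t),y-\dot x_*(t)\rangle\quad\text{for all }y,\ \text{a.e.}, \tag{3}$$

$$(p(0),-p(1))\in\partial l([x_*]). \tag{4}$$

Condition (2) sharpens Clarke's Euler inclusion [3],

$$(\dot p(t),p(t))\in\bar\partial L(t,x_*(t),\dot x_*(t))\quad\text{a.e.} \tag{5}$$

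Through the work of Mordukhovich [14], Ioffe [9, 10], Vinter and Zheng [20] and Clarke [6], it has become the standard necessary condition for differential inclusions as well.

The other main line of the theory descends from Clarke's maximum principle [4]. For (1) its adjoint inclusion is the *separated* condition

$$\dot p(t)\in\bar\partial_xL(t,x_*(t),\dot x_*(t))\quad\text{a.e.} \tag{6}$$

Kaśkosz and Łojasiewicz [12] carried this line over to differential inclusions by means of Lipschitz selections.

The last example of [11] shows that each of (2) and (6) can reject a nonoptimal arc which the other accepts. The maximum principle can be deduced from the Euler condition [6, 9], but this is done through an auxiliary problem, and the resulting arc is not shown to satisfy the Euler condition of the original one. The closest precedent for a common arc is the theorem of Loewen and Rockafellar [13]. Under convexity in the velocity, it combines Clarke's Euler and Hamiltonian inclusions with the maximum condition. We know of no published result that combines (2) with (6).

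Now (6) is itself an Euler condition. It belongs to the larger integrand that equals $L$ for $y=\dot x_*(t)$ and $\infty$ otherwise. This order relation turns out to be what matters, so we state the result for a chain of integrands. The case $m=1$ combines (2), (3) and (6).

**Theorem 1.** *Assume (A₁)–(A₃), and let $x_*$ be a local minimizer of $J$ in $W_1^1$. Let $L=L_1\le L_2\le\dots\le L_m$ be integrands that satisfy (A₂), (A₃) and agree at $(t,x_*(t),\dot x_*(t))$ for a.e. $t$. Then a single arc $p$ satisfies*

*(a) the Euler condition (2) for each of $L_1,\dots,L_m$;*

*(b) the separated condition (6) for $L_m$;*

*(c) the Weierstrass condition (3) for $L$;*

*(d) $(p(0),-p(1))\in\operatorname{cl\,conv}\partial l([x_*])$.*

*If $x_*$ is only a classical weak minimizer, there is an arc satisfying (a), (b) and (d).*

Neither convexity nor continuity in the velocity is assumed. Condition (d) is the same as (4) whenever $\partial l([x_*])$ is convex. This covers, for instance, a smooth cost with endpoints constrained to a convex set or a smooth manifold.

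The method applies also to the optimal control problem

$$\text{minimize }\varphi_0([x])\quad\text{subject to}\quad\dot x(t)\in F(t,x(t))\ \text{a.e.},\qquad\varphi([x])\in C. \tag{7}$$

Here $\varphi_0$ and $\varphi:R^{2n}\to R^d$ are locally Lipschitz, and $C$ is closed and convex. The assumption on $F$ is:

**(A₄)** There are $\delta>0$ and summable $k,c$ such that, for $|x-x_*(t)|\le\delta$, the sets $F(t,x)$ are nonempty, compact, bounded by $c(t)$, measurable in $t$ and $k(t)$-Lipschitz in $x$.

**Theorem 2.** *Assume (A₄), and let $x_*$ be a strong local minimizer in (7), that is, a local minimizer for the uniform norm. Let*
$$\operatorname{conv}F\supset F_1\supset\dots\supset F_m,$$
*where each $F_i$ satisfies (A₄) and $\dot x_*(t)\in F_m(t,x_*(t))$ a.e. Then there are $\mu_0\ge0$ and $\mu_1\in N_C(\varphi([x_*]))$, not both zero, and a single arc $p$ such that*

*(a) $\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in N_{\operatorname{gph}F_i(t,\cdot)}(x_*(t),\dot x_*(t))\}$ a.e., for $i=1,\dots,m$;*

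*(b) $\langle p(t),y-\dot x_*(t)\rangle\le0$ for all $y\in F(t,x_*(t))$, a.e.;*

*(c) $(p(0),-p(1))\in\bar\partial(\mu_0\varphi_0+\langle\mu_1,\varphi\rangle)([x_*])$.*

*If $F_1\subset F$, it suffices that $x_*$ be a local minimizer in $W^1_1$.*

Consider in particular a control system $\dot x=f(t,x,u)$ with $u$ in a compact set $U$. Let $f$ be measurable in $t$ and continuous in $(x,u)$. Near $x_*(t)$, let it be $k(t)$-Lipschitz in $x$ and bounded by $c(t)$. For a strong minimizer $(x_*,u_*)$, take $F(t,x)=f(t,x,U)$ and the chain
$$\operatorname{conv}F\supset F\supset\{f(t,x,u_*(t))\}.$$
With $H(t,x,p)=\max_{u\in U}\langle p,f(t,x,u)\rangle$, Theorem 2 gives one arc satisfying (b), (c) and, almost everywhere,

$$\begin{aligned}
\dot p&\in\operatorname{conv}\{w:(-w,\dot x_*)\in\partial H(t,x_*,p)\},\\
\dot p&\in\operatorname{conv}\{w:(w,p)\in N_{\operatorname{gph}F(t,\cdot)}(x_*,\dot x_*)\},\\
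-\dot p&\in\bar\partial_x\langle p,f(t,x_*,u_*)\rangle .
\end{aligned}$$

The first line follows from the Euler inclusion for $\operatorname{conv}F$ by Rockafellar's dualization theorem [16]; see also [18, Chapter 7]. Thus the Hamiltonian, Euler and Pontryagin forms of the adjoint equation hold together. For earlier Hamiltonian conditions with nonconvex $F$, see [6, 19].

The convexification of the transversality condition in Theorem 1 cannot simply be dropped.

**Theorem 3.** *(i) There is a problem (1) with $n=7$ for which $x_*=0$ is a global minimizer, but no arc satisfies (2), (4) and (6). In it, $l$ is finite and piecewise linear, while $L$ is independent of $t$, globally Lipschitz, semialgebraic and convex in the velocity.*

*(ii) Assume (A₁)–(A₃), and let $x_*$ be a local minimizer of $J$ in $W^1_1$. Suppose that for a.e. $t$ the function $L(t,\cdot,\cdot)$ is Lipschitz on a ball of fixed radius about $(x_*(t),\dot x_*(t))$. Then some arc satisfies (3), (4), (5) and (6).*

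For Lipschitz integrands this settles the compatibility of three ways to strengthen the basic conditions (3), (5) and Theorem 1(d): replacing (5) by (2), adding (6), and replacing (d) by (4). **Any two can be imposed on the same arc. In general all three cannot.**

We obtain the adjoint arc from a fixed point theorem, rather than by minimizing a perturbed functional. In Section 2 we solve a two-point boundary value problem for a variation $h$ and an approximate adjoint arc $q$. An integration by parts shows that $h$ would decrease the cost unless it were small, and this forces $q$ toward an adjoint arc. The construction needs only an upper convex approximation, in the spirit of Pshenichnyi [15], for each value of the adjoint variable. Section 3 shows that the intersection of the Euler sets along a chain supplies one.

Sections 4 and 5 prove Theorems 1 and 2. They use the truncation and relaxation device of [11] and the smoothing of Lipschitz maps familiar from Warga [21]. Section 6 proves Theorem 3. Its negative part is akin to Bressan's example [2], which exhibits a different incompatibility between topological and variational multiplier rules. Two elementary examples close the paper.

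## 2 A Fixed Point Construction of Adjoint Arcs

We write $B$ for a closed unit ball and $\sigma_D$ for the support function of a set $D$. Set
$$\mathcal H_R=\{h\in W^1_1:\ |h(0)|\le R,\ |\dot h(t)|\le1\text{ a.e.}\}.$$
The measurability rules of [17, Chapter 14] are used freely. The following fact is a standard consequence of the theorems of Arzelà–Ascoli, Dunford–Pettis and Mazur.

**Lemma 1.** *Let $q^\nu$ be arcs, bounded in the $L^1$ norm, with $|\dot q^\nu|\le k$ for one summable $k$. Then a subsequence converges uniformly to an arc $q$. For a.e. $t$, the vector $\dot q(t)$ lies in the convex hull of the cluster points of $\dot q^\nu(t)$ along that subsequence.*

Consider a function $M(t,x,y)$ defined for $|x|\le\delta$, $|y|\le1$, a set-valued mapping $\Gamma$, and a compact set $Q\subset R^{2n}$. We impose three conditions.

**(B₁)** $M$ is measurable in $t$, convex in $y$, and Lipschitz in $(x,y)$ with a summable constant $k(t)$. Also $M(t,0,0)=0$. We put $P(t)=\partial_yM(t,0,0)$.

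**(B₂)** $\Gamma$ is measurable, with compact values $\Gamma(t)\subset k(t)B\times P(t)$. For a.e. $t$, the sections $G(t,p)=\{w:(w,p)\in\Gamma(t)\}$ are nonempty and convex for all $p\in P(t)$, and

$$\limsup_{\nu\to\infty}\frac{M(t,s^\nu a^\nu,y^\nu)-\langle p^\nu,y^\nu\rangle}{s^\nu}\le\sigma_{G(t,p)}(a) \tag{8}$$

whenever $s^\nu\downarrow0$, $a^\nu\to a$, $y^\nu\to0$, $p^\nu\to p$ and $p^\nu\in\partial_yM(t,s^\nu a^\nu,y^\nu)$. (Such a limit $p$ belongs to $P(t)$ by (B₁).)

**(B₃)** Given $R,\eta>0$, the following holds for all sufficiently small $s>0$. For every $S\subset\mathcal H_R$ that is compact in $W^1_1$, there is a continuous map $e:S\to Q+\eta B$ with

$$\frac1s\int_0^1M(t,sh,s\dot h)\,dt+\langle e(h),[h]\rangle\ge-\eta\qquad(h\in S). \tag{9}$$

**Theorem 4.** *Under (B₁)–(B₃) there is an arc $p$ with $(\dot p(t),p(t))\in\Gamma(t)$ a.e. and $(p(0),-p(1))\in Q$.*

**Proof.** Choose $r$ with $Q+B\subset rB$, and put $R=2r+\|k\|_1$. The set
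$$Z=\{(h,q):\ h\in\mathcal H_R,\ |q(1)|\le r,\ |\dot q|\le k\text{ a.e.}\}$$
of pairs of arcs is convex, and it is compact in the uniform topology. Fix $\eta\le1$. Fix also $s\le\eta$ so small that $s(R+1)\le\delta$ and (B₃) applies.

*Step 1 – The right-hand sides.* Let $\theta(y)=-\sqrt{1-|y|^2}$. For $|a|\le R+1$ and $b\in R^n$, let $v(t,a,b)$ minimize
$$y\mapsto s^{-1}M(t,sa,sy)-\langle b,y\rangle+\theta(y)$$
over $B$. The minimizer is unique by strict convexity. It is interior because $\theta$ has infinite slope at the boundary. Hence

$$\pi(t,a,b):=b-\nabla\theta(v(t,a,b))\in\partial_yM(t,sa,sv(t,a,b)). \tag{10}$$

Both $v$ and $\pi$ are measurable in $t$ and continuous in $(a,b)$, and $|\pi|\le k(t)$.

Next put
$$\gamma(t,a,b)=\max\{\langle w,a\rangle-|p-b|:\ (w,p)\in\Gamma(t)\},$$
and let $W(t,a,b)$ be the convex hull of the $w$-components of the maximizers. The compact set $\Gamma(t)$ does not depend on $(a,b)$. Therefore $\gamma$ is continuous in $(a,b)$, and $W(t,\cdot,\cdot)$ has closed graph. Both are measurable in $t$. Directly from the definitions,

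$$\langle w,a\rangle\ge\gamma(t,a,b)\quad\text{for }w\in W(t,a,b), \tag{11}$$

$$\gamma(t,a,p)\ge\sigma_{G(t,p)}(a)\quad\text{and}\quad W(t,0,p)=G(t,p)\quad\text{for }p\in P(t). \tag{12}$$

*Step 2 – The boundary value problem.* For $(h,q)\in Z$ define
$$\hat h(t)=h(0)+\int_0^tv(\tau,h(\tau),q(\tau))\,d\tau .$$
By dominated convergence, $(h,q)\mapsto\hat h$ is continuous from $Z$ into $W^1_1$. Its range $S\subset\mathcal H_R$ is therefore compact. Let $e=(e_0,e_1)$ be given by (B₃) for this $S$.

Assign to $(h,q)$ the set of all pairs of arcs $(h',q')$ such that
$$\begin{aligned}
\dot h'&=v(t,h,q),&h'(0)&=q(0)-e_0(\hat h),\\
\dot q'&\in W(t,h,\pi(t,h,q)),&q'(1)&=-e_1(\hat h).
\end{aligned}$$
This is a nonempty convex subset of $Z$. The assignment has closed graph, by Lemma 1 and the closedness of the graph of $W(t,\cdot,\cdot)$. Kakutani's theorem for compact convex subsets of a Banach space [1] yields a fixed point $(h,q)$.

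At this point $\hat h=h$. Writing $\pi(t)=\pi(t,h(t),q(t))$, we have

$$\pi=q-\nabla\theta(\dot h),\qquad\dot q\in W(t,h,\pi),\qquad(q(0)-h(0),-q(1))=e(h). \tag{13}$$

*Step 3 – The estimate.* Set
$$\rho(t)=s^{-1}M(t,sh,s\dot h)-\langle\pi,\dot h\rangle-\gamma(t,h,\pi).$$
Since $\langle\nabla\theta(y),y\rangle\ge|y|^2$, relations (11) and (13) give
$$s^{-1}M(t,sh,s\dot h)\le\rho+\langle\pi,\dot h\rangle+\langle\dot q,h\rangle\le\rho+\frac d{dt}\langle q,h\rangle-|\dot h|^2.$$
Integrate and add $\langle e(h),[h]\rangle$. By (13) the boundary terms reduce to $-|h(0)|^2$. Thus (9) yields

$$|h(0)|^2+\int_0^1|\dot h|^2dt\le\eta+\int_0^1\rho\,dt. \tag{14}$$

*Step 4 – Conclusion.* Carry out the construction for a sequence $\eta^\nu\to0$. The functions $|\rho^\nu|$ are bounded by a fixed multiple of $k$.

For fixed $t$, every subsequence has a further subsequence along which $h^\nu(t)$ and $\pi^\nu(t)$ converge. Hence (8), (10), (12) and the continuity of $\gamma$ give $\limsup\rho^\nu(t)\le0$ a.e. By Fatou's lemma and (14), $h^\nu\to0$ uniformly and $\dot h^\nu\to0$ in $L^2$.

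Pass to a subsequence such that $\dot h^\nu\to0$ a.e. and $q^\nu\to p$ as in Lemma 1. Then $\pi^\nu(t)\to p(t)$ a.e., so $p(t)\in P(t)$ by (10). From (13) and (12),
$$\dot p(t)\in W(t,0,p(t))=G(t,p(t))\quad\text{a.e.}$$
The last relation in (13) gives $(p(0),-p(1))\in Q$. ∎

The maps $e$ required in (B₃) will come from the next lemma.

**Lemma 2.** *Let $\Phi$ be Lipschitz near $0\in R^{2n}$, and let $a$ range over a bounded set. For small $s>0$ there are matrices $D_s(a)$, continuous in $a$, such that, uniformly in $a$ as $s\downarrow0$,*
$$\Phi(sa)-\Phi(0)=sD_s(a)a+O(s^2),\qquad\operatorname{dist}(D_s(a),\bar\partial\Phi(0))\to0 .$$

**Proof.** Let $\Phi_s$ be a mollification of $\Phi$ with radius $s^2$, and take $D_s(a)=\int_0^1\nabla\Phi_s(\tau sa)\,d\tau$. The first assertion holds because $|\Phi_s-\Phi|=O(s^2)$. The second holds because $D_s(a)$ is an average of Jacobians of $\Phi$ at points within $O(s)$ of the origin. ∎

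## 3 Subgradients Along a Chain

Let $L_1\le\dots\le L_m$ satisfy (A₂), (A₃) with $x_*=0$, and suppose $L_i(t,0,0)=0$. Define
$$E_i(t,p)=\operatorname{conv}\{w:(w,p)\in\partial L_i(t,0,0)\}\quad(i\le m),\qquad E_{m+1}(t,p)=\bar\partial_xL_m(t,0,0).$$
By (A₃) with $N=1$, these sets are bounded by one summable function of $t$. Since $\partial L_i(t,0,0)$ is closed, Carathéodory's theorem shows that each $E_i(t,\cdot)$ has closed graph.

**Theorem 5.** *Let $M$ satisfy (B₁), and suppose that on its domain*

$$M(t,x,y)\le L_1(t,x,y)+\tfrac12|y|^2. \tag{15}$$

*Then, after enlarging $k$ if necessary, (B₂) holds for*
$$\Gamma(t)=\Big\{(w,p):\ p\in P(t),\ w\in\bigcap_{i=1}^{m+1}E_i(t,p)\Big\}.$$

**Proof.** The sets $\Gamma(t)$ are compact and have convex sections. The mappings $P(t)$, $\partial L_i(t,0,0)$ and $\bar\partial_xL_m(t,0,0)$ are measurable [17, Theorem 14.56]. So is $\Gamma$, by Carathéodory's representation of the convex hulls.

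It remains to prove that the sections are nonempty and satisfy (8). Fix $t$, omit it from the notation, and fix $p\in P$. For $x$ near $0$ put
$$g_i(x,b)=\min_{|y|\le1}\{L_i(x,y)+|y|^2-\langle b,y\rangle\}\quad(i\le m),\qquad g_{m+1}(x,b)=L_m(x,0).$$
These functions are $k$-Lipschitz in $x$, and

$$g_1\le g_2\le\dots\le g_{m+1}. \tag{16}$$

We first locate the gradients of $g_i$ for $i\le m$. By (15) and the definition of $P$, we have $L_i(0,y)+\frac12|y|^2\ge\langle p,y\rangle$ on $B$. Thus, if $y$ attains the minimum defining $g_i(x,b)$,
$$\tfrac12|y|^2-k|x|-|b-p|\le g_i(x,b)\le L_i(x,0)\le k|x|.$$
In particular $g_i(0,p)=0$. Moreover, as $(x,b)\to(0,p)$, we get $y\to0$ and $g_i(x,b)\to0$, and hence $L_i(x,y)\to0$.

Suppose that $g_i(\cdot,b)$ is differentiable at $x$ and that $|y|<1$. The inequality
$$L_i(x',y')\ge g_i(x',b)-|y'|^2+\langle b,y'\rangle$$
holds near $(x,y)$, with equality at that point. So $(\nabla_xg_i(x,b),\,b-2y)$ is a Fréchet subgradient of $L_i$ at $(x,y)$. Consequently every cluster point of $\nabla_xg_i(x,b)$ as $(x,b)\to(0,p)$ belongs to $E_i(p)$. Such cluster points exist by Rademacher's theorem.

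The mean value inequality now shows that, for fixed $a,u\in R^n$,

$$g_i(s(a+u),b)\le g_i(sa,b)+s\,\sigma_{E_i(p)}(u)+o(s)\qquad\text{as }s\downarrow0,\ b\to p. \tag{17}$$

The same holds for $i=m+1$, by the definition of the generalized gradient.

Write $a=u_1+\dots+u_{m+1}$. Use (17) to remove $u_1$ from the argument of $g_1$, use (16) to pass to $g_2$, remove $u_2$, and continue. Since $g_{m+1}(0,b)=0$, this gives

$$\limsup_{s\downarrow0,\ b\to p}\frac{g_1(sa,b)}s\le\beta(a):=\inf\Big\{\sum_i\sigma_{E_i(p)}(u_i):\ \sum_iu_i=a\Big\}. \tag{18}$$

Taking $a=0$ and $b=p$ shows that $\beta(0)\ge0$. The function $\beta$ is convex, positively homogeneous and nowhere $+\infty$, so it is finite and sublinear. A linear function $\langle w,\cdot\rangle$ minorizes $\beta$ exactly when $w$ belongs to every $E_i(p)$. Therefore $G(p)=\bigcap_iE_i(p)$ is nonempty and $\beta=\sigma_{G(p)}$.

Finally, if $b\in\partial_yM(x,y)$, convexity and (15) give
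$$M(x,y)-\langle b,y\rangle=\min_{|y'|\le1}\{M(x,y')-\langle b,y'\rangle\}\le g_1(x,b).$$
Together with (18) and the Lipschitz continuity of $g_1$ in $x$, this proves (8). ∎

## 4 Proof of Theorem 1

Translate the variables and subtract the reference values, so that $x_*=0$, $l(0)=0$ and $L_i(t,0,0)=0$. Fix $N\ge2$. Let $M(t,x,\cdot)$ be the convex hull of the function $L(t,x,y)+|y|^2/N$ restricted to $|y|\le N$, and put $I(x)=\int_0^1M(t,x,\dot x)\,dt$.

We use the relaxation theorem of Ioffe and Rockafellar [11, Theorem 4 and formula (33)]. It says that, under (A₁)–(A₃), if $0$ is a $W^1_1$-local minimizer of $J$ among arcs with $|\dot x|\le N$, then $M(t,0,0)=0$ a.e. and

$$l([x])+I(x)\ge0\quad\text{for all }x\text{ near }0\text{ in }W^1_1. \tag{19}$$

For $|x|\le\delta$ and $|y|\le N$, assumption (A₃) shows that $M$ is Lipschitz in $x$ and bounded, both with summable bounds. Being convex in $y$, it is also Lipschitz in $y\in B$ with a summable constant. Thus (B₁) and (15) hold, and Theorem 5 supplies (B₂).

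To verify (B₃), we first replace $l$ by a Lipschitz function. Adding an affine function to an arc $x$ moves its endpoints to any prescribed $z\in R^{2n}$. By (19) and (B₁), there are therefore $K,\delta'>0$ such that
$$l(z)+K|z-[x]|+I(x)\ge0\qquad\text{when }|z|,\ \|x\|_\infty,\ \|\dot x\|_\infty\le\delta'.$$
In particular $l(z)\ge-K|z|$ for $|z|\le\delta'$. The function
$$l_0(a)=\min_{|z|\le\delta'}\{l(z)+(K+1)|z-a|\}$$
is Lipschitz and vanishes at $0$. For the arcs just considered,

$$l_0([x])+I(x)\ge0. \tag{20}$$

A minimizing $z$ in the definition of $l_0(a)$ satisfies $|z|\le2(K+1)|a|$. Hence $z\to0$ and $l(z)\to0$ as $a\to0$. For small $a$ and $u$ we have
$$l(z+u)-l(z)\ge l_0(a+u)-l_0(a).$$
So $\nabla l_0(a)$, when it exists, is a Fréchet subgradient of $l$ at $z$. It follows that
$$Q:=\bar\partial l_0(0)\subset\operatorname{conv}\partial l(0).$$

Apply Lemma 2 to $l_0$, and put $e(h)=D_s([h])$. Then (20) with $x=sh$ gives (B₃). Theorem 4 provides an arc $p_N$ such that
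$$\dot p_N(t)\in\bigcap_{i=1}^{m+1}E_i(t,p_N(t))\ \text{ a.e.},\qquad(p_N(0),-p_N(1))\in\operatorname{conv}\partial l(0).$$
Since $p_N(t)\in\partial_yM(t,0,0)$, it also satisfies

$$L(t,0,y)+|y|^2/N\ge\langle p_N(t),y\rangle\qquad(|y|\le N),\ \text{a.e.} \tag{21}$$

The sets $E_i$ do not depend on $N$, so the derivatives $\dot p_N$ have a common summable bound. Taking $|y|=1$ in (21) gives a common summable bound for the $p_N$. Let $N\to\infty$ and apply Lemma 1. The limit satisfies (a) and (b), because the mappings $E_i(t,\cdot)$ have closed graphs and convex values. It satisfies (c) by (21), and it satisfies (d).

For a weak minimizer, rescale $x$ so that minimality holds among arcs with $|x|,|\dot x|\le2$. The argument then applies with $N=2$, and $p_2$ satisfies (a), (b) and (d). ∎

## 5 Differential Inclusions – Proof of Theorem 2

We may again suppose $x_*=0$. Composing with the projection onto a small ball, we may also suppose that (A₄) holds for all $x\in R^n$.

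We use the following result. Let $F$ satisfy (A₄) for all $x$, let $S\subset W^1_1$ be compact, and let $\alpha>0$. Then there is a continuous map $X:S\to W^1_1$ such that $X(x)$ is a trajectory of $F$ starting at $x(0)$, and

$$\|X(x)-x\|_\infty\le e^{\|k\|_1}\int_0^1\operatorname{dist}(\dot x,\operatorname{conv}F(t,x))\,dt+\alpha. \tag{22}$$

This is the continuous version of Filippov's theorem [7] applied to $\operatorname{conv}F$, followed by the continuous relaxation theorem [8].

*Step 1 – The integrands.* Put
$$\Phi=(\varphi_0-\varphi_0(0),\varphi),\qquad D=(-\infty,0]\times C.$$
Let $\ell\ge1$ be a Lipschitz constant of $\Phi$ near $0$, and let $\Lambda=2\ell e^{3\|k\|_1}$. For a strong minimizer take $\epsilon=0$. For a $W^1_1$-local minimizer with $F_1\subset F$, fix $0<\epsilon\le1/(2\Lambda)$.

With $\chi(y)=\min\{|y|^2,1\}$, define
$$F^\epsilon(t,x)=\{(y,\epsilon\chi(y)):y\in F(t,x)\},$$
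$$M(t,x,y)=\Lambda\operatorname{dist}((y,0),\operatorname{conv}F^\epsilon(t,x)),\qquad L_i(t,x,y)=3\Lambda\operatorname{dist}(y,F_i(t,x)).$$
As $\chi$ is 2-Lipschitz, $F^\epsilon$ is $3k$-Lipschitz. The function $M$ satisfies (B₁), and the $L_i$ form a chain as in Section 3.

In both cases $M\le L_1+\Lambda\epsilon|y|^2$. For $\epsilon=0$ this follows from $F_1\subset\operatorname{conv}F$. For $\epsilon>0$, use a point of $F_1(t,x)\subset F(t,x)$ nearest to $y$. Thus (15) holds, and Theorem 5 gives (B₂).

*Step 2 – Verification of (B₃).* Take
$$Q=\{A^{\mathsf T}\mu:\ A\in\bar\partial\Phi(0),\ \mu\in N_D(\Phi(0)),\ |\mu|=1\}.$$
Let $S\subset\mathcal H_R$ be compact. Apply (22) in $R^{n+1}$ to $F^\epsilon$ and the arcs $(sh,0)$, $h\in S$, with $\alpha=s^2$. The first $n$ components form trajectories $x_h$ of $F$ that depend continuously on $h$ and satisfy

$$2\ell\,\|x_h-sh\|_\infty\le\int_0^1M(t,sh,s\dot h)\,dt+2\ell s^2=O(s). \tag{23}$$

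All estimates here are uniform in $S$ and $h$.

When $\epsilon>0$, the last component gives $\epsilon\int\chi(\dot x_h)\,dt=O(s)$. Then $\dot x_h\to0$ in measure, and hence in $L^1$ because $|\dot x_h|\le c$. In either case, for small $s$, all the $x_h$ lie in the neighborhood where $0$ is optimal. It follows that
$$b(h):=\Phi([x_h])+(s^2,0)\notin D .$$

Let $\mu(h)$ be the unit vector pointing from the projection of $b(h)$ on $D$ toward $b(h)$. It depends continuously on $h$. It is normal to $D$ at a point within $O(s)$ of $\Phi(0)$. Also $\langle\mu(h),b(h)-\Phi(0)\rangle\ge0$, since $D$ is convex and contains $\Phi(0)$. Combining this inequality with (23) and Lemma 2 gives
$$0\le s\langle\mu(h),D_s([h])[h]\rangle+\int_0^1M(t,sh,s\dot h)\,dt+O(s^2).$$
The distance from $e(h):=D_s([h])^{\mathsf T}\mu(h)$ to $Q$ tends to zero uniformly as $s\downarrow0$, because $N_D$ has closed graph. This proves (B₃).

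*Step 3 – Conclusion.* Theorem 4 gives an arc with $\dot p\in E_i(t,p)$ for all $i$, with $(p(0),-p(1))\in Q$, and with $p(t)\in\partial_yM(t,0,0)$. The last inclusion implies
$$|p(t)|\le\Lambda,\qquad\langle p(t),y\rangle\le M(t,0,y)\le\Lambda\epsilon\quad(y\in F(t,0)).$$
For $\epsilon=0$ this gives (b). Otherwise let $\epsilon\downarrow0$ and use Lemma 1, noting that $E_i$ and $Q$ do not depend on $\epsilon$. Condition (c) follows from the identity $\bar\partial\Phi(0)^{\mathsf T}\mu=\bar\partial\langle\mu,\Phi\rangle(0)$ [5, Theorem 2.6.6].

For (a) it suffices to show that $\partial L_i(t,0,0)\subset N_{\operatorname{gph}F_i(t,\cdot)}(0,0)$. Let $(w,b)$ be a Fréchet subgradient of $L_i(t,\cdot,\cdot)$ at $(x,y)$, and let $\bar y\in F_i(t,x)$ be nearest to $y$. For $(x',y')$ in the graph,
$$L_i(t,x',y'+y-\bar y)\le L_i(t,x,y).$$
So $(w,b)$ is a Fréchet normal to the graph at $(x,\bar y)$. Letting $(x,y)\to(0,0)$ completes the proof. ∎

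## 6 The Transversality Condition – Proof of Theorem 3

For part (i) we construct a function whose limiting subdifferential misses a certain curved surface. We then construct an integrand for which (2) and (6) together force the endpoint multiplier onto that surface. The surface is determined by
$$\phi(q)=\frac{q_1^2-q_2^2}{1+|q|^2}\qquad(q\in R^2).$$
Note that $|\phi|<1$.

*Step 1 – The endpoint function.* For $z\in R$ and $x\in R^2$, let $n_+=2|x_1|+|x_2|$ and $n_-=|x_1|+2|x_2|$. Put
$$\psi(z,x)=\max\Big\{z-4n_+,\ \ -z-4n_-,\ \ \min\{-\tfrac z3-n_+,\ \tfrac z3-n_-\}\Big\}.$$

**Lemma 3.** *One has $\psi(z,x)\ge|z|-9|x|$, and $(-\phi(q),-q)\notin\partial\psi(0,0)$ for every $q\in R^2$.*

**Proof.** The inequality follows from $4n_\pm\le4\sqrt5\,|x|\le9|x|$.

Let $\Delta=\frac23z+n_+-n_-$, and consider a point $(z,x)\ne0$. If $\Delta\le0$, the third entry of the maximum is $z/3-n_-$. Since $n_-\le2n_+$, the first entry minus the third is
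$$\Delta-5n_++2n_-\le\Delta-n_+<0 .$$
Symmetrically, if $\Delta\ge0$, the second entry is strictly below the third. Near the point under consideration, therefore,
$$\psi=\begin{cases}
\max\{z-4n_+,\,-z/3-n_+\}&\text{if }\Delta>0,\\
\max\{-z-4n_-,\,z/3-n_-\}&\text{if }\Delta<0,\\
\min\{-z/3-n_+,\,z/3-n_-\}&\text{if }\Delta=0 .
\end{cases}$$

Write $n_\pm=\max_{e\in V_\pm}\langle e,x\rangle$, where $V_+$ consists of the four points $(\pm2,\pm1)$ and $V_-$ of the four points $(\pm1,\pm2)$. The first expression above equals
$$\min_{e\in V_+}\max\{z-4\langle e,x\rangle,\,-z/3-\langle e,x\rangle\}.$$
The second has an analogous form, and the third is a minimum of linear functions. A Fréchet subgradient of a finite minimum is a subgradient of each active member. Hence every Fréchet subgradient of $\psi$ at a nonzero point lies on one of the eight segments
$$[(-\tfrac13,-e),(1,-4e)]\quad(e\in V_+),\qquad[(\tfrac13,-e),(-1,-4e)]\quad(e\in V_-).$$
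There is no Fréchet subgradient at the origin, because $\psi$ is positively homogeneous and $\psi(0,x)<0$ for all $x\ne0$. The eight segments thus contain $\partial\psi(0,0)$.

A point $(a,-q)$ on a segment of the first kind has $a\ge-1/3$ and $q=\tau e$ with $\tau\ge1$. Then $\phi(q)=3\tau^2/(1+5\tau^2)\ge1/2$, so $a+\phi(q)>0$. On a segment of the second kind we likewise have $a+\phi(q)<0$. ∎

*Step 2 – The integrand.* Let $\Omega=9B\subset R^2$. Choose $\kappa(q)=c_0|q|^2$ with $c_0>0$ so large that $\kappa\pm\phi$ are convex on $\Omega$. For $\xi=(z,r,u)\in R\times R\times R^2$ and $q\in\Omega$, set
$$\Psi(\xi,q)=\langle u,q\rangle+\begin{cases}
z\phi(q)-r\kappa(q),&r\ge|z|,\\
-|z|+r\big(1-\kappa(q)+\operatorname{sgn}(z)\phi(q)\big),&0\le r\le|z|,\\
-|z|+r,&r\le0 .
\end{cases}$$
This function is continuous, and it is concave in $q$. It is linear in $\xi$ on each of five polyhedral cones that do not depend on $q$. Its five gradients in $\xi$ are
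$$w^0(q)=(\phi,-\kappa,q),\qquad(\mp1,\ 1-\kappa\pm\phi,\ q),\qquad(\mp1,\ 1,\ q).$$
Let $Y(q)$ be their convex hull. Since $|\phi|<1$ and $\kappa\ge0$,

$$w=(w_z,w_r,w_u)\in Y(q)\ \text{ and }\ w_r+\kappa(w_u)\le0\quad\Longrightarrow\quad w=w^0(q). \tag{24}$$

The difference $\Psi(\xi,q)-\langle w^0(q),\xi\rangle$ is nondecreasing in $r$ and vanishes for $r\ge|z|$. It is therefore nonpositive. Hence the functions
$$f(\xi,y)=\max_{q\in\Omega}\{\langle q,y\rangle+\Psi(\xi,q)\},\qquad g(\xi,y)=\max_{q\in\Omega}\{\langle q,y\rangle+\langle w^0(q),\xi\rangle\}$$
satisfy $f\le g$.

**Lemma 4.** *If $(w,q)\in\partial f(0,0)$, then $q\in\Omega$ and $w\in Y(q)$.*

**Proof.** As $Y$ is continuous, it is enough to treat a Fréchet subgradient $(w,q)$ at an arbitrary point $(\xi,y)$. The set $S$ of maximizers in the definition of $f(\xi,y)$ is convex and equals $\partial_yf(\xi,y)$. Thus $q\in S$. Also $\Psi(\xi,\cdot)$ is affine on $S$.

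Fix $h\in R^4$. For small $s>0$, the segment from $\xi$ to $\xi+sh$ lies in one of the five cones. So
$$\Psi(\xi+sh,\cdot)=\Psi(\xi,\cdot)+s\,d(\cdot),$$
where $d$ is the scalar product of $h$ with one of the five gradients. The function $d$ is smooth. It is concave on $S$, since there the left side is concave and $\Psi(\xi,\cdot)$ is affine.

The formula for the directional derivative of a maximum gives, for every $v\in R^2$,
$$\langle w,h\rangle+\langle q,v\rangle\le\max_{q'\in S}\{d(q')+\langle q',v\rangle\}.$$
For $v=-\nabla d(q)$ the maximum is attained at $q$. Hence $\langle w,h\rangle\le d(q)\le\sigma_{Y(q)}(h)$. As $h$ is arbitrary, $w\in Y(q)$. ∎

*Step 3 – The problem.* Let $K$ be a Lipschitz constant of $\Psi$ in $\xi$, uniform for $q\in\Omega$. For arcs $(\xi,x,\omega)$ in $R^4\times R^2\times R$, define
$$L=\max\{f(\xi,\dot x),\ g(\xi,\dot x)-\dot\omega\}+K|\dot\xi|,$$
$$l=\psi\big(z(0),x(1)-x(0)\big)+K\big(|r(0)|+|u_1(0)|+|u_2(0)|\big).$$
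These data have the regularity and convexity properties stated in Theorem 3(i).

The terms containing $K$ compensate for replacing $\xi(t)$ by $(z(0),0,0)$ in $f$. Also $f((z,0,0),y)=9|y|-|z|$. So by Lemma 3,
$$J\ge\psi\big(z(0),x(1)-x(0)\big)+9|x(1)-x(0)|-|z(0)|\ge0 .$$
Thus the zero arc is a global minimizer.

Suppose that $p=(p_\xi,q,p_\omega)$ satisfies (2), (4) and (6). Since $L$ does not depend on $x$ or $\omega$, both $q$ and $p_\omega$ are constant. Condition (4) gives

$$p_\omega=0,\qquad p_\xi(1)=0,\qquad(p_z(0),-q)\in\partial\psi(0,0). \tag{25}$$

A limiting subgradient of a maximum of two Lipschitz functions is a convex combination of limiting subgradients of the two. In the maximum defining $L$, the $\dot\omega$-component is minus the weight of the second function. Since $p_\omega=0$, that weight vanishes. Condition (2) and Lemma 4 therefore give $\dot p_\xi\in Y(q)$ a.e.

At zero velocity, $L$ equals $g(\xi,0)$, the support function of $w^0(\Omega)$. So (6) places $\dot p_\xi$ in $\operatorname{conv}w^0(\Omega)$. This lies in the convex set $\{w:w_r+\kappa(w_u)\le0\}$.

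By (24), $\dot p_\xi=w^0(q)$ a.e., and hence $p_z(0)=-\phi(q)$. Now (25) contradicts Lemma 3. This proves (i).

*Step 4 – Proof of (ii).* Normalize as in Section 4. Let $A(t)=\bar\partial_xL(t,0,0)$, and take $k$ from (A₃) with $N=1$.

Given $\eta\in(0,1)$, choose $\delta\in(0,\eta)$ and a set $T$ of measure greater than $1-\eta$ such that
$$L(t,u,0)\le\sigma_{A(t)}(u)+\tfrac\eta2|u|\qquad(t\in T,\ |u|\le\delta).$$
We take $\delta$ less than half the radii occurring in (A₃) for $N=1$ and in the Lipschitz hypothesis. For $t\in T$, $|x|<\delta$ and $|y|<1$, put
$$\tilde L(t,x,y)=\max_{|u|\le\delta}\{L(t,u,y)-\sigma_{A(t)+\eta B}(u-x)\}.$$
Elsewhere put $\tilde L=L$. Then $\tilde L$ satisfies (A₂) and (A₃), and
$$L\le\tilde L\le L+4\delta k,\qquad\tilde L(t,0,0)=0.$$
So $0$ remains a local minimizer. The theorem of [11] quoted in the introduction gives an arc $p_\eta$ satisfying (2)–(4) for $\tilde L$.

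Fix $t\in T$. The function $\tilde L(t,\cdot,\cdot)$ is Lipschitz near the origin. At $(x,y)=(0,0)$ the only maximizer is $u=0$, so maximizers tend to $0$ with $(x,y)$. At a nearby point of differentiability, with maximizer $u$, the function
$$(x',y')\mapsto L(t,u+x'-x,y')-\sigma_{A(t)+\eta B}(u-x)$$
touches $\tilde L$ from below. Hence $\nabla\tilde L(t,x,y)\in\bar\partial L(t,u,y)$. Subadditivity of the support function also gives $\nabla_x\tilde L\in A(t)+\eta B$. Passing to limits and convex hulls, we obtain for a.e. $t\in T$
$$(\dot p_\eta,p_\eta)\in\bar\partial L(t,0,0),\qquad\dot p_\eta\in A(t)+\eta B .$$

We have $|\dot p_\eta|\le k+1$ a.e., and (3) bounds $p_\eta$ in $L^1$. Take $\eta=2^{-\nu}$, so that almost every $t$ belongs to all but finitely many of the sets $T$. Lemma 1 then yields an arc satisfying (3)–(6). ∎

## 7 Examples

The first example shows that Theorem 1 is stronger than (2) and (6) applied one after the other. The second shows that the integrands must be ordered. Both have $n=1$ and $x_*=0$, and both use the integrand of Example 2 in [11].

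**Example 1.** Let $l=x(0)-\gamma x(1)$ and
$$L(t,x,y)=\begin{cases}\max\{|y|-|x|,0\},&t<1/2,\\ |y-x|,&t\ge1/2 .\end{cases}$$
Conditions (3) and (4) say that $|p|\le1$, $p(0)=1$ and $p(1)=\gamma$. The adjoint inclusions are as follows.

| Condition | $t<1/2$ | $t>1/2$ | Solvable with (3), (4) exactly when |
|---|---|---|---|
| Euler (2) | $\lvert\dot p\rvert\le\lvert p\rvert$ | $\dot p=-p$ | $e^{-1}\le\gamma\le e^{-1/2}$ |
| Separated (6) | $\dot p=0$ | $\lvert\dot p\rvert\le1$ | $1/2\le\gamma\le1$ |
| Both | $\dot p=0$ | $\dot p=-p$ | $\gamma=e^{-1/2}$ |

For $1/2\le\gamma<e^{-1/2}$, the zero arc passes both the test of Ioffe and Rockafellar and Clarke's maximum principle. Theorem 1 shows that it is not a local minimizer.

**Example 2.** Let $L=\max\{|y|-|x|,0\}$ and $l=\frac13x(0)+|x(1)|$. Along any arc, $\frac d{dt}|x|\ge-|x|-L$ a.e. Integration gives
$$|x(1)|+\int_0^1L\,dt\ge e^{-1}|x(0)|,$$
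so the zero arc is a global minimizer.

Both $|y-x|$ and $|y+x|$ majorize $L$ and vanish at the origin. Their Euler conditions require $\dot p=-p$ and $\dot p=p$, respectively, while transversality requires $p(0)=1/3$. By Theorem 1, either condition can be imposed together with the Euler condition for $L$. They cannot be imposed together with each other.
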